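# Tight Regret Exponents for RL under Coverability with Pure and Concentrated Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a Bellman-complete function class admits $\widetilde O(\sqrt K)$ regret over $K$ episodes under either bounded Bellman–Eluder dimension or bounded coverability. With joint differential privacy (JDP), this rate was recently recovered under the first condition, while the best published rate under the second is $\widetilde O(K^{3/5})$. We prove that the gap is inherent for pure and concentrated privacy. For every $\eta>0$, we construct MDPs with constant horizon, coverability at most $2$, and a Bellman-complete class of polynomial size. On these MDPs, every pure-JDP learner has worst-case regret at least $K^{2/3-\eta}$, and every learner with zero-concentrated joint privacy has worst-case regret at least $K^{3/5-\eta}$. Fixed-size batching attains both exponents. The lower bounds allow stochastic policies and unlimited switching. In particular, no algorithm certified by advanced composition of pure private steps can improve the exponent $3/5$. We also extend the lower bound to approximate JDP with very small $\delta$.

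## 1 Introduction

An RL system that learns from people passes information about earlier users into the actions it offers later ones. Joint differential privacy limits this flow (Kearns et al., 2014; Vietri et al., 2020). A basic theoretical question is whether the limit changes the rate of learning.

Two recent results address this question for general function classes. He & Zhou (2026) obtain $\widetilde O(K^{3/5})$ private regret under coverability. Anonymous (2026) obtains $\widetilde O(\sqrt K)$ under point-mass Bellman–Eluder dimension, using an algorithm, `Priv-LazyGOLF`, that composes logarithmically many private steps. That paper conjectures that deterministic policies cannot switch so rarely under coverability, and it proposes stochastic policies as a way around the obstacle. An obstacle to rare switching, however, need not be an obstacle to privacy. This leaves the following question:

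*Does privacy itself force more than $\sqrt K$ regret under coverability?*

For pure and concentrated privacy we show that it does, and we determine the optimal exponents.

1. **Tight exponents.** Under coverability, the optimal exponent of $K$ is $2/3$ for pure JDP and $3/5$ for zero-concentrated joint privacy (Theorem 5.1 and Proposition 3.1). Under bounded point-mass Bellman–Eluder dimension, both notions permit $\widetilde O(\sqrt K)$ regret. Privacy therefore separates two exploration conditions that have the same non-private rate.

2. **A barrier for composition.** The $3/5$ lower bound covers every learner certified by composing pure private steps, such as `AboveThreshold` or the exponential mechanism. Stochastic policies do not remove the barrier.

3. **Extension to approximate JDP.** Theorem 6.1 gives a lower bound of $K^{-\eta}\min\{K^{2/3},\sqrt{K\log(1/\delta)}\}$ under $(\varepsilon,\delta)$-JDP. This does not exclude $\widetilde O(\sqrt K)$ regret for inverse-polynomial $\delta$.

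### 1.1 Related Work

**Private RL.** Tabular MDPs admit $\sqrt K$ regret with an additive privacy cost (Vietri et al., 2020; Qiao & Wang, 2023). The exponents $3/5$ and $2/3$ arose as upper bounds from batching in linear MDPs (Luyo et al., 2021), and He & Zhou (2026) extended batching to coverability. We know of no earlier lower bound with exponent above $1/2$ in their setting. Luu (2026) shows that lower bounds for learners whose actions are all public need not hold under JDP. As in that work, our proof discards the actions of the users whose data it changes.

**Coverability and lower-bound tools.** Xie et al. (2023) introduced coverability and showed that `GOLF` (Jin et al., 2021) has $\widetilde O(\sqrt K)$ regret under it. We borrow three devices.

- Placing a hard problem behind a rarely taken transition appears in Xie et al. (2023) and in Section 7 of Anonymous (2026), which prompted this work.
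- Hiding a latent state behind a random decoder is standard in rich-observation lower bounds (Sekhari et al., 2021; Jia et al., 2023).
- Packing arguments based on group privacy are classical (Hardt & Talwar, 2010; De, 2012; Bun & Steinke, 2016).

The new ingredient is a Bellman-complete, coverable MDP in which exploration depends on each of many small groups of users.

## 2 Preliminaries

### 2.1 Online RL with General Function Approximation

We consider finite layered MDPs with horizon $H$, action set $\mathcal A$, and a fixed initial state $s_1$. Rewards are nonnegative and sum to at most $1$ per episode. Write $J(\pi)$ for the value of a policy and $d_h^\pi$ for its state–action law at stage $h$. A learner that plays $\pi^1,\dots,\pi^K$ has regret

$$\mathsf{Reg}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi^k)\big).$$

Its policies may be randomized and history dependent.

The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions, with $\mathcal F_{H+1}=\{0\}$. Let $\Pi_{\mathcal F}$ be the set of its greedy policies, with ties resolved toward the smallest action. The Bellman operator is $[\mathcal T_hf](s,a)=\mathbb E[r_h+\max_{a'}f(s_{h+1},a')\mid s_h=s,a_h=a]$.

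**Assumption 2.1 (Bellman completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h\in[H]$.

**Definition 2.2 (Coverability; Xie et al., 2023).** With $\mu_h$ ranging over state–action distributions,

$$C_{\mathsf{cov}}=\max_{h}\ \min_{\mu_h}\ \max_{\pi\in\Pi_{\mathcal F}}\ \|d_h^\pi/\mu_h\|_\infty .$$

Thus $C_{\mathsf{cov}}\le C$ if, at each stage, a single measure of total mass at most $C$ dominates all the $d_h^\pi$ pointwise.

### 2.2 Joint Privacy in RL

Following Vietri et al. (2020), a user is a tree that specifies a reward and a next state after each sequence of actions. Episode $k$ is played against user $u_k$, and the learner sees only the path it takes. For a user sequence $U$ and a set $I\subseteq[K]$, let $\mathcal M_{-I}(U)$ denote the actions in the episodes outside $I$.

**Definition 2.3 (Joint privacy).** Each condition below is required for all $j$ and all sequences $U,U'$ that differ only in user $j$.

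- The learner is *$(\varepsilon,\delta)$-JDP* if $\mathbb P(\mathcal M_{-j}(U)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-j}(U')\in E)+\delta$ for every event $E$. The case $\delta=0$ is *pure $\varepsilon$-JDP*.
- The learner is *$\rho$-JzCDP* (jointly zero-concentrated private) if the Rényi divergences satisfy $\mathrm D_\alpha(\mathcal M_{-j}(U)\,\|\,\mathcal M_{-j}(U'))\le\rho\alpha$ for all $\alpha>1$.

Also protecting a final policy is a stronger requirement, so our lower bounds cover that convention too.

We use three facts from Bun & Steinke (2016).

- An $\varepsilon_0$-DP mechanism is $(\varepsilon_0^2/2)$-zCDP.
- The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
- A $\rho$-zCDP mechanism is $\rho g^2$-zCDP for changes to $g$ records.

We also use the billboard argument (Hsu et al., 2016). If each user's actions depend only on that user's record and a private transcript, the learner satisfies the joint version of the transcript's guarantee.

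## 3 The Batching Baseline

We first record the rates that our lower bounds will match. Divide the episodes into batches of length $\lceil K/M\rceil$. Before each batch, choose an optimistic hypothesis of small empirical Bellman loss by an $\varepsilon_0$-DP selector, and play its greedy policy throughout the batch.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and that $C_{\mathsf{cov}}\le C\le K$ for a known $C$. Let $\iota=\log(2HK|\mathcal F|)$ and $\varepsilon,\rho\in(0,1]$. Suitable choices of $M$ and $\varepsilon_0$ give*

$$\mathbb E\,\mathsf{Reg}(K)=\begin{cases}O\big(H\iota\,(CK)^{2/3}\varepsilon^{-1/3}\big)&\text{under pure }\varepsilon\text{-JDP},\\[2pt] O\big(H\iota\,(CK)^{3/5}\rho^{-1/5}\big)&\text{under }\rho\text{-JzCDP}.\end{cases}$$

This is the tradeoff of He & Zhou (2026), recalibrated for the two privacy notions, and we claim no novelty for it. Appendix A gives a short proof.

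## 4 Our Approach: Exploration That Depends on Every Group

### 4.1 A Search Problem

Consider $N$ *keys*, of which about $B\ll N$ are *candidates*. One candidate yields reward. The other keys are partitioned into $B$ lists, each displayed in its own *room*. A key is a candidate exactly when it is on no list. A non-private learner reads every list once and then tries the candidates, which takes about $B$ trials.

If even one list is withheld, the candidates are lost among about $N/B$ keys. The chance of trying a constant fraction of them is then $e^{-\Omega(B)}$. The users who read a list must therefore change the log-probability of an event by $\Omega(B)$. This requires about $B$ readers under pure privacy and about $\sqrt B$ readers under concentrated privacy, *for each of the $B$ lists*.

Suppose the problem can be implemented with coverability about $B$. If it is entered with probability $1/B$, the overall coverability is constant. The regret is then about $\min\{K/B,B^2\}$ or $\min\{K/B,B^{3/2}\}$, respectively. Optimizing $B$ gives $K^{2/3}$ and $K^{3/5}$.

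The implementation faces three difficulties.

- One action per key would give coverability $N$. We instead let the learner spell a key letter by letter, through a hidden random table.
- A small Bellman-complete class cannot encode the lists. We make a key's value independent of whether it is listed. An unlisted key can then reach the reward by luck, so we repeat the construction until this is negligible.
- Policies in $\Pi_{\mathcal F}$ can follow different keys at different stages. We use noisy flags to ensure that partly spelling a key gains only a constant factor.

### 4.2 The Hard MDP

Fix $p\in(0,1)$ and positive integers $N,B,A,L,D,\tau$ satisfying

$$B\ge2,\qquad 4\le\tau\le\min\{A,N\},\qquad N^2\le A^L. \tag{1}$$

Here $A$ is the alphabet size, $L$ is the word length, and $D$ is the number of repetitions. Set

$$q=1-(1-\tau^{-1})(1-\tau^{-(L+1)})\in[1/\tau,\,2/\tau].$$

The key set is $\Theta=[N]$. An instance specifies a coloring $c:\Theta\to\mathbb Z_B$, a candidate set $G\subseteq\Theta$, and a rewarding key $\theta^\star\in G$. The list of room $b$ is $W_b=c^{-1}(b)\setminus G$.

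**Episodes.** The horizon is $H=D(L+2)+2$. After stage $1$, the state includes a vector $x\in\{0,1\}^\Theta$ marking the live keys. A *frozen* state consists of $x$ alone and stays unchanged until the episode ends.

At stage $1$, regardless of the action, the user *enters* with probability $p$ and starts block $1$ with $x=\mathbf 1$. Otherwise the state freezes with $x=\mathbf 0$. There are $D$ blocks. The only reward is $x_{\theta^\star}$, paid at stage $H$.

**Blocks.** A block has positions $j=0,\dots,L+1$.

- Position $0$ is the *gate* and has $B\tau$ actions.
- Positions $1,\dots,L$ are the *letters* and have $A$ actions each.
- Position $L+1$ is the *room* and has three actions.

Actions are numbered from $0$, and any action outside the stated range acts as action $0$. Write $a_j$ for the action at position $j$.

Each block uses a fresh uniformly random table $T^\circ:\{0,\dots,A-1\}^L\to\mathbb Z_B$. It also uses the following fresh independent variables for each key $\theta$:

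- labels $y_{j,\theta}$ for $0\le j\le L$, uniform on the actions of position $j$;
- a pair $(u_\theta,\sigma_\theta)$, uniform on $(\mathbb Z_B\times\mathbb Z_\tau)\setminus\{(0,0)\}$, which defines $\lambda_{0,\theta}=\mathbf 1\{\sigma_\theta=0\}$;
- bits $\lambda_{j,\theta}\sim\mathrm{Ber}\big(\tfrac{A/\tau-1}{A-1}\big)$ for $1\le j\le L$;
- bits $\xi_\theta\sim\mathrm{Ber}(1/\tau)$ and $\zeta_\theta\sim\mathrm{Ber}(q)$.

The *word* of $\theta$ is $w_\theta=(y_{1,\theta},\dots,y_{L,\theta})$.

**Flags.** On arrival at position $j$, the flag of $\theta$ is

$$z_{j,\theta}=\prod_{l<j}\big(\mathbf 1\{a_l=y_{l,\theta}\}\vee\lambda_{l,\theta}\big). \tag{2}$$

A mismatch thus clears the flag unless $\lambda_{l,\theta}=1$. For a fixed action $a_l$, each factor in (2) is exactly $\mathrm{Ber}(1/\tau)$, including the factor $l=0$.

**Routing.** Put $v_\theta=c(\theta)$ if $a_0=y_{0,\theta}$, and $v_\theta=c(\theta)+u_\theta$ otherwise. Define $T(w)=v_\theta$ for the smallest $\theta$ with $w_\theta=w$, and $T(w)=T^\circ(w)$ if there is no such key. The user arrives in room $b=T(a_1,\dots,a_L)$.

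Call a key *exceptional* if it lies in $G$ or shares its word with another key. Let $Z_j$ be the set of exceptional keys with $y_{l,\theta}=a_l$ for all $l<j$. The room displays

$$W=W_b\cup Z_{L+1}.$$

These definitions ensure that

$$a_j=y_{j,\theta}\ \text{ for all }0\le j\le L\quad\Longrightarrow\quad\theta\in W. \tag{3}$$

Indeed, if such a key is exceptional, it belongs to $Z_{L+1}$. Otherwise $b=v_\theta=c(\theta)$ and $\theta\in W_b$.

**Leaving the room.** Write $z=z_{L+1}$. The room action replaces each $x_\theta$ by $x_\theta\chi_\theta$, where $\chi_\theta$ is given below.

| Action | $\theta\in W$ | $\theta\notin W$ |
|---|---|---|
| skip | $\zeta_\theta$ | $\zeta_\theta$ |
| push | $\zeta_\theta$ | $z_\theta\vee\xi_\theta$ |
| exit | $z_\theta$ | $0$ |

The state freezes after *exit* and after block $D$. In all other cases the next block begins.

**States.** The state is $(x,y_0)$ at the gate and $(x,z,W)$ in the room. At letter $j$ it has a visible part $(x,z_j,y_j)$ and a hidden part

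$$(y_{j+1},\dots,y_L,\ T_j,\ Z_j),\qquad T_j=T(a_1,\dots,a_{j-1},\,\cdot\,).$$

The process is Markov. The words, the table and $Z_1$ are generated on leaving the gate. After that, $T_{j+1}=T_j(a_j,\cdot)$ and $Z_{j+1}=\{\theta\in Z_j:y_{j,\theta}=a_j\}$, and the remaining noise is drawn when it is used. The state space contains all tuples of these types, so it does not depend on the instance.

Finally, we conceal the hidden part. For a letter stage $h$, let $\mathcal H_h$ be the set of possible hidden parts. The instance includes a bijection $\Phi_h$ from $\mathcal H_h\times[K^3]$ to a fixed set of *tags*. The actual state consists of the visible part and the tag $\Phi_h(\text{hidden part},\text{nonce})$, where the nonce is fresh and uniform in $[K^3]$. For fixed $(c,G,\theta^\star,\Phi)$, this is an ordinary, fully observed MDP.

### 4.3 The Function Class

For each key $\theta$, define $f^\theta$ by

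$$f_h^\theta(s,a)=\begin{cases}p&h=1,\\ x_\theta& s\text{ frozen},\\ x_\theta\big[q+(1-q)\,z_{j,\theta}\max\{\mathbf 1\{a=y_{j,\theta}\},\ \mathbb E\lambda_{j,\theta}\}\big]&\text{position }j\le L,\\ x_\theta\,\mathbb E[\chi_\theta\mid z,W,a]&\text{room}.\end{cases} \tag{4}$$

Let $\mathcal F_h=\{f_h^\theta:\theta\in\Theta\}$. These functions ignore the tags and do not depend on the instance.

**Proposition 4.1.** *Suppose that (1) holds and $|G|\le2B$. Then $\mathcal F$ is Bellman complete, $J(\pi^\star)=p$, and*

$$C_{\mathsf{cov}}\le1+pB\cdot2D\kappa^DA\tau^{L+1},\qquad\text{where }\kappa=9\cdot6^{L+1}.$$

Appendix B proves this proposition. We will take $L$ and $D$ constant, and $A\tau^{L+1}$ a small power of $K$.

## 5 Theoretical Guarantees

**Theorem 5.1.** *For every $\eta\in(0,1/2]$ there are $H=O(\eta^{-3})$ and $K_0$ with the following property. Let $K\ge K_0$ and $2\le C\le K$, and fix one of the two privacy constraints below, with $\varepsilon,\rho\in(0,1]$. There is a class $\mathcal F$ with $|\mathcal F_h|\le K^6$, and a family of horizon-$H$ MDPs satisfying Assumption 2.1 and $C_{\mathsf{cov}}\le C$, such that every learner obeying the constraint has, on some member of the family,*

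$$\mathbb E\,\mathsf{Reg}(K)\ \ge\ K^{-\eta}\cdot\begin{cases}\min\{K,\ (CK)^{2/3}\}&\text{under pure }\varepsilon\text{-JDP},\\[2pt] \min\{K,\ (CK)^{2/3},\ (CK)^{3/5}\rho^{-1/5}\}&\text{under }\rho\text{-JzCDP}.\end{cases}$$

For constant privacy parameters, this matches Proposition 3.1 (capped at $K$) in both $K$ and $C$, up to a factor $K^\eta$ and logarithms. The dependence on $\rho$ also matches when $\rho\ge(CK)^{-1/3}$. The best exponents of $K$ that hold for all fixed horizons and classes of polynomial size are therefore as follows.

| Exploration condition | No privacy | JzCDP | Pure JDP |
|---|---|---|---|
| Point-mass Bellman–Eluder dimension | $1/2$ | $1/2$ | $1/2$ |
| Coverability | $1/2$ | $\mathbf{3/5}$ | $\mathbf{2/3}$ |

**Comparison with prior work.** The private entries in the first row follow from Anonymous (2026). For fixed horizon and dimension, `Priv-LazyGOLF` makes $O(\log K)$ calls that are each $\varepsilon_0$-DP, so it is JzCDP. Its utility proof gives $\widetilde O(\sqrt{K/\varepsilon_0})$ regret for any $\varepsilon_0\le1$, so basic composition yields a pure-JDP version as well.

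The algorithm of He & Zhou (2026) also composes pure private steps. Its exponent $3/5$ is thus optimal for the privacy notion it actually satisfies. Their upper bound and our pure lower bound together give a polynomial separation between approximate and pure JDP.

**Remark 5.2 (The composition barrier).** Suppose a learner acts on a transcript produced by $\varepsilon_i$-DP steps with fixed budgets. If advanced composition certifies $(\varepsilon,\delta)$-JDP with $\varepsilon\le1$ and $\delta\le1/2$, then $\sum_i\varepsilon_i^2\le1$. The learner is then $1$-JzCDP, so its worst-case regret is at least $K^{3/5-\eta}$. This holds whatever scores, switching rule and policies it uses.

### 5.1 Proof Sketch

**Coverability.** Once the gate action is fixed, the routing table is uniform. Following a key at the gate therefore costs a factor $B\tau$, and the flags cost at most $\tau^L$. These factors do not accumulate across blocks. A fully spelled key is listed by (3), so its flag is replaced by fresh noise if the episode continues. A partly spelled key has its flag set with probability at most $1/\tau$, which is no larger than the background survival rate $q$.

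**Regret.** *Step 1.* An episode can test only a constant number of keys, and it earns nothing unless it tests $\theta^\star$.

*Step 2.* If one room's list is erased, the learner tests $B/16$ candidates with probability at most $e^{-B/16}$.

*Step 3.* Some room has at most $g\approx pKD/B$ visitors. Restoring the list for those visitors alone reproduces the original run. Group privacy, together with a union bound over the room and its visitors, shows that testing many candidates remains unlikely.

Appendix C gives the full proof.

## 6 Extension to Approximate JDP

The proof uses privacy only through its consequence for groups, so it also applies when $\delta>0$.

**Theorem 6.1.** *Theorem 5.1 also holds for the constraint $(\varepsilon,\delta)$-JDP, with $\varepsilon\le1$ and $0<\delta\le1/2$, in the form*

$$\mathbb E\,\mathsf{Reg}(K)\ \ge\ K^{-\eta}\min\Big\{K,\ (CK)^{2/3},\ \sqrt{CK\log(1/\delta)}\Big\}.$$

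At constant coverability, the exponent $2/3$ therefore persists for all $\delta\le\exp(-K^{1/3})$. Moreover, no bound of the form $\sqrt K\,\mathrm{polylog}(K)\log^{t}(1/\delta)$ with $t<1/2$ can hold uniformly in $\delta$. Under Bellman–Eluder dimension, equations (14) and (16) of Anonymous (2026) give such a bound with $t=1/4$.

## 7 Concluding Remarks

**Inverse-polynomial $\delta$.** Our lower bound does not exceed $\sqrt K$ when $C$ is constant and $\delta=1/\mathrm{poly}(K)$. Theorem 5.1 still constrains that regime. Any learner that improves the exponent $3/5$ must fail to be $1$-JzCDP, so its privacy must rest on something other than composition of pure or Gaussian mechanisms.

**Remaining gaps.** The horizon grows as $\eta$ decreases, and the number of actions is polynomial in $K$. We do not determine the exact exponent at a given small horizon or with two actions. The pure lower bound also does not capture the factor $\varepsilon^{-1/3}$ in Proposition 3.1.

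## A Proof of Proposition 3.1

Write $e_h(f)=f_h-\mathcal T_hf_{h+1}$. Define the `GOLF` excess loss after $t$ episodes by

$$\widehat{\mathcal E}_t(f)=\max_h\Big[\widehat L_{h,t}(f_h)-\min_{f'\in\mathcal F_h}\widehat L_{h,t}(f')\Big],\qquad \widehat L_{h,t}(f')=\sum_{i\le t}\Big(f'(s_h^i,a_h^i)-r_h^i-\max_af_{h+1}(s_{h+1}^i,a)\Big)^2 .$$

It has sensitivity at most $8$. Standard concentration (Jin et al., 2021; in this form, Anonymous, 2026, Lemma B.2) gives $\beta=O(\iota)$ such that, with probability at least $1-1/K$, for all $t,h,f$,

$$\widehat{\mathcal E}_t(Q^\star)\le\beta,\qquad \tfrac34\sum_{i\le t}e_h(f)(s_h^i,a_h^i)^2\le\widehat{\mathcal E}_t(f)+\beta .$$

By Freedman's inequality and a union bound, with probability at least $1-1/K$ the sum $\sum_{i\le t}\mathbb E^{\pi^i}[e_h(f)^2]$ is always at most twice the empirical sum plus $O(\iota)$.

We use the selector of Anonymous (2026), which scans $\mathcal F$ in decreasing order of predicted initial value with `AboveThreshold`. Each scan is $\varepsilon_0$-DP. With probability at least $1-1/K$, all comparisons are accurate to within $\beta'=O(\iota/\varepsilon_0)$ (Dwork & Roth, 2014). Accept the first hypothesis whose noisy loss is at most $\beta+\beta'$, and use a fixed default if there is none.

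On these events the scan stops no later than $Q^\star$. The hypothesis $f^m$ chosen for batch $m$ is therefore optimistic and has loss at most $\beta+2\beta'$.

Let $\ell=\lceil K/M\rceil$ and fix $h$. Let $d_m$ be the stage-$h$ occupancy in batch $m$, let $\bar d_m=\sum_{m'<m}d_{m'}$, and choose a distribution $\mu$ with $d_m\le C\mu$ for all $m$. The preceding bounds give

$$\sum_{s,a}\bar d_m\,e_h(f^m)^2\le\Gamma/\ell,\qquad\Gamma=O(\iota/\varepsilon_0).$$

The triples $(m,s,a)$ with $\bar d_m<C\mu$ have total $d_m$-mass at most $2C$. On the remaining triples, $d_m/\bar d_m\le2\log(\bar d_{m+1}/\bar d_m)$, so telescoping gives $\sum d_m^2/\bar d_m\le2C\log M$. Since $|e_h|\le1$, Cauchy–Schwarz yields

$$\sum_m\sum_{s,a}d_m|e_h(f^m)|\le2C+\sqrt{2C\log M\cdot M\Gamma/\ell}.$$

By optimism and Bellman telescoping, the regret of an episode in batch $m$ is at most $\sum_h\mathbb E^{\pi_{f^m}}[e_h(f^m)]$. Hence, for $M\le K$,

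$$\mathbb E\,\mathsf{Reg}(K)=O\big(HCK/M+H\iota\sqrt{CK/\varepsilon_0}\big).$$

For pure JDP, take $M=\lceil(CK\varepsilon)^{1/3}\rceil$ and $\varepsilon_0=\varepsilon/M$. For JzCDP, take $M=\lceil(CK\sqrt\rho)^{2/5}\rceil$ and $\varepsilon_0=\sqrt{\rho/M}$. If the quantity inside the ceiling is below $1$, the claimed bound exceeds $K$ and is trivial. Composition and the billboard argument give privacy. ∎

## B Proof of Proposition 4.1

### B.1 Bellman Completeness

At every position $j$ of a block,

$$\max_af_h^\theta(s,a)=x_\theta\big[q+(1-q)z_{j,\theta}\big]. \tag{5}$$

For $j\le L$, the action $y_{j,\theta}$ attains this maximum. In the room, first suppose $z_\theta=1$. Then *exit* gives $\chi_\theta=1$ if $\theta\in W$, and *push* gives $\chi_\theta=1$ otherwise. If $z_\theta=0$, then *skip* gives mean $q$, and no action gives more because $1/\tau\le q$. This proves (5). At a gate $z_0=\mathbf 1$, so the maximum is $x_\theta$, as it is in a frozen state.

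Taking the expectation of (5) under the update (2) gives the third line of (4). The other three lines are the expectations of the next value of $x_\theta$. Hence

$$\mathcal T_hf_{h+1}^\theta=f_h^\theta\quad(h<H),\qquad\mathcal T_H0=f_H^{\theta^\star}.$$

The class is therefore Bellman complete, with $Q^\star=f^{\theta^\star}$ and $J(\pi^\star)=p$.

### B.2 Reduction to Scripts

A tag encodes the hidden part and an independent uniform nonce bijectively, and greedy policies ignore it. It therefore suffices to dominate the laws of the unencoded states.

A *script* for a block specifies a room action and, at each position $0\le j\le L$, one of two instructions: play $0$, or play $y_{j,\theta_j}$ for a fixed key $\theta_j$. In the second case we say that position $j$ *names* $\theta_j$. Scripts do not look at $x$.

At a position $j\le L$, the greedy action of $f^\theta$ is $y_{j,\theta}$ if $x_\theta z_{j,\theta}=1$, and it is $0$ otherwise. So for each $\pi\in\Pi_{\mathcal F}$ and each block there are $3\cdot2^{L+1}$ scripts such that, in every realization, $\pi$ agrees with at least one of them. Given the incoming $x$, the probability of any event under $\pi$ is at most the sum of its probabilities under these scripts.

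Under a script, conditioning on $a_0,\dots,a_L$ fixes only the labels $y_{j,\theta_j}$ at naming positions. All other variables keep their original laws, and different keys remain independent.

**Lemma B.1 (Leaving a block).** *Let $\phi(1)=q$ and $\phi(0)=1-q$. Under any script ending in skip or push, every $\bar\chi\in\{0,1\}^\Theta$ satisfies*

$$\mathbb P(\chi=\bar\chi)\le3^{L+2}\prod_{\theta}\phi(\bar\chi_\theta).$$

*Proof.* The claim is immediate for *skip*. For *push*, condition on the actions. Let $\Lambda$ be the set of named keys, so that $|\Lambda|\le L+1$. Let $Y$ be the set of keys outside $\Lambda$ whose word is $(a_1,\dots,a_L)$.

Fix $Y_0\subseteq\Theta\setminus\Lambda$. On the event $Y=Y_0$, every key with the played word belongs to $\Lambda\cup Y_0$. On this event, $W$ therefore equals a set $W'$ computed from $T^\circ$ and the variables of the keys in $\Lambda\cup Y_0$ alone.

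The event $\{\chi=\bar\chi,\ Y=Y_0\}$ imposes the following necessary conditions on these keys. Each condition involves only that key's own variables.

- If $\theta\in Y_0$, its word must be the played word. This has probability $A^{-L}\le\tau A^{-L}\phi(\bar\chi_\theta)$.
- If $\theta\in\Lambda$ and $\bar\chi_\theta=0$, we impose no condition and use $1\le2\phi(0)$.
- If $\theta$ is named at all $L+1$ positions and $\bar\chi_\theta=1$, then $\theta\in W$ by (3). We need $\zeta_\theta=1$, which has probability $\phi(1)$.
- For any other $\theta\in\Lambda$ with $\bar\chi_\theta=1$, we need $z_\theta\vee\xi_\theta\vee\zeta_\theta=1$. Some position does not name $\theta$, so $\mathbb P(z_\theta=1)\le1/\tau$. The condition has probability at most $2/\tau+q\le3\phi(1)$.

Now condition on $T^\circ$ and on the variables of the keys in $\Lambda\cup Y_0$, which fixes $W'$. Each remaining key must have $\zeta_\theta=\bar\chi_\theta$ if $\theta\in W'$, and $z_\theta\vee\xi_\theta=\bar\chi_\theta$ otherwise. For such a key $z_\theta\sim\mathrm{Ber}(\tau^{-(L+1)})$, so both bits are $\mathrm{Ber}(q)$ by the definition of $q$. These keys thus contribute independent factors $\phi(\bar\chi_\theta)$, whatever $W'$ is. It follows that

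$$\mathbb P(\chi=\bar\chi,\ Y=Y_0)\le3^{L+1}(\tau A^{-L})^{|Y_0|}\prod_\theta\phi(\bar\chi_\theta).$$

Summing over $Y_0$ produces the factor $(1+\tau A^{-L})^N$, which is at most $e<3$ by (1). ∎

**Lemma B.2 (Inside a block).** *At each position there is a measure of mass at most $2AB\tau^{L+1}$ that dominates, for every script, the joint law of the action and the state with $x$ omitted.*

*Proof.* At the gate, $y_0$ has a fixed law and there are $B\tau$ actions, so mass $B\tau$ suffices.

For $1\le j\le L+1$, the state with $x$ omitted is a function of $Z_j$ and

$$X_j=(z_j,\ y_j,\dots,y_L,\ T_j),$$

where $T_{L+1}$ is the room index. We treat empty and nonempty $Z_j$ separately.

*Empty $Z_j$.* Replace the script's gate instruction by a constant action. The original law is at most the sum of the $B\tau$ laws obtained in this way.

With a constant gate action, consider the pair that equals $(0,0)$ when $y_{0,\theta}=a_0$ and equals $(u_\theta,\sigma_\theta)$ otherwise. It is uniform on $\mathbb Z_B\times\mathbb Z_\tau$. Its first coordinate is $v_\theta-c(\theta)$, and its second coordinate vanishes exactly when $z_{1,\theta}=1$. So the $v_\theta$ are independent, uniform, and independent of $z_1$.

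Given the words, distinct entries of $T$ use distinct uniform variables. Hence $T$ is uniform and jointly independent of $z_1$, the words, and $\lambda_1,\dots,\lambda_L$. The actions $a_1,\dots,a_{j-1}$ depend only on $y_1,\dots,y_{j-1}$. Therefore $z_j$, $(y_j,\dots,y_L)$ and $T_j$ are independent, and the last two are uniform.

Let $n_\theta$ count the positions among $1,\dots,j-1$ that name $\theta$. The coordinates of $z_j$ are independent with laws $\mathrm{Ber}(\tau^{n_\theta-j})$. Their density relative to $\mathrm{Ber}(\tau^{-j})^{\otimes N}$ is at most $\tau^{\sum_\theta n_\theta}\le\tau^L$.

Under the original script, the law of $X_j$ is thus at most $B\tau^{L+1}$ times a fixed probability measure. The same bound holds for its restriction to $\{Z_j=\emptyset\}$.

*Nonempty $Z_j$.* Sum the laws of $(X_j,Z_j)$, restricted to $\{Z_j\ne\emptyset\}$, over all constant sequences $(a_0,\dots,a_{j-1})$. This measure dominates the corresponding restriction under every script. In any realization, each exceptional key matches exactly one constant sequence. The total mass is therefore at most the expected number of exceptional keys, which is at most $|G|+N^2A^{-L}\le2B+1$.

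Allowing each of the at most $A$ actions gives total mass $A(B\tau^{L+1}+2B+1)\le2AB\tau^{L+1}$. ∎

### B.3 Completing the Coverability Bound

Let $\nu_i=\mathrm{Ber}(q^{i-1})^{\otimes N}$. We claim that every $\pi\in\Pi_{\mathcal F}$ satisfies

$$\mathbb P^\pi(\text{block }i\text{ starts with vector }x)\le p\,\kappa^{i-1}\nu_i(x).$$

This is an equality for $i=1$. For the inductive step, sum Lemma B.1 over the scripts associated with $\pi$. Given $x$, the probability of continuing with $\chi=\bar\chi$ is at most

$$3\cdot2^{L+1}\cdot3^{L+2}\prod_\theta\phi(\bar\chi_\theta)=\kappa\prod_\theta\phi(\bar\chi_\theta).$$

Multiplying a sample from $\nu_i$ coordinatewise by independent $\mathrm{Ber}(q)$ bits gives $\nu_{i+1}$, which proves the claim.

By Lemma B.2 and one more sum over scripts, the unfrozen occupancies at each position of each block are dominated by a single measure of mass at most $p\kappa^D\cdot2AB\tau^{L+1}$.

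In frozen states, every greedy policy plays $0$. The states frozen after a given block are dominated by the image of that block's room measure under the transition kernel, which has no larger mass. Users who never enter contribute mass at most $1$. Each stage involves at most $D$ block contributions, and the bound follows. ∎

## C Proof of Theorems 5.1 and 6.1

### C.1 Parameters

Let $\mathsf R$ be the minimum appearing in the bound to be proved. In all three cases,

$$\tfrac12\sqrt{CK}\le\mathsf R\le\min\{K,(CK)^{2/3}\}.$$

Set

$$L=\lceil48/\eta\rceil,\quad\gamma=16/L,\quad D=8L^2,\quad N=K^6,\quad A=\lceil K^{14/L}\rceil,\quad\tau=\lceil K^{1/L^2}\rceil,$$

$$B=\lceil K^\gamma\,CK/\mathsf R\rceil,\qquad p=\frac{C}{2BK^\gamma},\qquad g=\lfloor2pKD/B\rfloor .$$

Then $\gamma\le\eta/3\le1/6$ and $H=O(\eta^{-3})$. From now on $K$ is large in terms of $\eta$. All $o(\cdot)$ terms are uniform in $C$, the privacy parameters, and the learner.

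Condition (1) holds, and

$$K^\gamma\le B\le K^2,\qquad\frac{\mathsf R}{4K^{2\gamma}}\le pK\le\frac{\mathsf R}{2K^{2\gamma}}. \tag{6}$$

In particular, $p<1$ and $pK\to\infty$. Since $14/L+(L+1)/L^2<\gamma$, we have $2D\kappa^DA\tau^{L+1}\le K^\gamma$. Proposition 4.1 then gives $C_{\mathsf{cov}}\le1+C/2\le C$ for every instance with $1\le|G|\le2B$. These instances form our family.

By (6) and the definition of $B$,

$$g\le DK^{-3\gamma}\frac{\mathsf R^2}{CK}\le K^{-2\gamma}\frac{\mathsf R^2}{CK}.$$

We always have $\mathsf R^3\le(CK)^2$. In the concentrated case $\rho\mathsf R^5\le(CK)^3$, and in the approximate case $\mathsf R^2\le CK\log(1/\delta)$. Together with $CK/\mathsf R\le B$, these three inequalities give, respectively,

$$g\le K^{-2\gamma}B,\qquad\rho g^2\le K^{-4\gamma}B,\qquad g\le K^{-2\gamma}\log(1/\delta). \tag{7}$$

### C.2 The Prior and the Tags

Draw $c$ uniformly, and include each key in $G$ independently with probability $B/N$. Draw $\theta^\star$ uniformly from $G$, choosing it arbitrarily if $G$ is empty. Draw the bijections $\Phi_h$ independently and uniformly. By a Chernoff bound, $B/2\le|G|\le2B$ with probability $1-o(1)$.

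Draw all nonces in advance. With probability at least $1-H/K$, no two episodes have the same nonce at the same stage. Conditional on this event, each $\Phi_h$ is evaluated only at distinct arguments. Every new tag is then uniform among the unused tags, whatever the hidden part is.

At a cost of $H/K$ in total variation, we may therefore replace the tags at each stage by a uniformly random sequence of $K$ distinct tags, drawn in advance and independently of everything else. We work in this modified experiment until the last paragraph of the proof.

Let $\omega_k$ collect the entrance coin, the variables of all $D$ blocks, and the tags of episode $k$. Then $\omega=(\omega_1,\dots,\omega_K)$ is independent of $(c,G,\theta^\star)$. The tuple $(\omega_k,c,G,\theta^\star)$ determines a response tree, which is user $k$.

### C.3 Each Episode Tests Few Keys

Fix an entering user $k$ and a sequence $a\in\mathcal A^H$. Evaluate (2) in every block, including any blocks after an exit. Call a key

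- *touched* if its word equals the letters played in some block, and
- a *finalist* if $z_{L+1,\theta}\vee\xi_\theta\vee\zeta_\theta=1$ in every block.

Let $\mathrm{Test}(\omega_k,a)$ be the set of keys that are touched or are finalists. For a user who does not enter, let it be empty. This set depends only on $\omega_k$ and $a$. We say that an episode *tests* the keys in this set for the actions it played.

**Lemma C.1 (Reward requires a test).** *If $\theta^\star\in G$ and an episode earns reward, then it tests $\theta^\star$.*

*Proof.* If the episode exits, reward requires $\theta^\star\in W$ at the exit. No list $W_b$ contains a candidate, so $\theta^\star\in Z_{L+1}$ and $\theta^\star$ is touched. If the episode never exits, reward requires $\chi_{\theta^\star}=1$ in every block, so $\theta^\star$ is a finalist. ∎

Call $\omega$ *regular* if the number of entering users lies in $[pK/2,\,2pK]$ and $|\mathrm{Test}(\omega_k,a)|\le20D$ for all $k$ and $a$.

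**Lemma C.2 (Regularity).** *The variable $\omega$ is regular with probability $1-o(1)$.*

*Proof.* A Chernoff bound controls the number of entering users.

The probability that two keys share a word in some block of some episode is at most $KDN^2/A^L\le D/K$. Outside this event, every action sequence touches at most $D$ keys.

For fixed $k$ and $a$, the keys are finalists independently, each with probability at most $(2q)^D\le4^DK^{-8}\le K^{-7}$. The probability of at least $19D$ finalists is thus at most $(NK^{-7})^{19D}=K^{-19D}$. Finalists depend only on the gate and letter actions, for which there are $(B\tau A^L)^D\le K^{18D}$ choices. A union bound over these choices and over $k$ gives failure probability at most $K^{1-D}$. ∎

### C.4 Erasing One List

Fix a regular $\omega$. Given $(c,G)$, let $U$ be the user sequence above with every reward set to zero. It does not depend on $\theta^\star$.

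For a room $b$ and a set $I\subseteq[K]$, define $U^{b,I}$ as follows. Users in $I$ are as in $U$. For every other user, $W_b$ is replaced by $\emptyset$, both in the display of room $b$ and in the update of $x$ that follows. These users are response trees, so the privacy guarantee applies to them.

**Lemma C.3 (Search without one list).** *For every room $b$ and integer $m\ge1$, the run on $U^{b,\emptyset}$ tests at least $m$ distinct keys of $G$ with probability at most $e^{-m}$. The probability is over $(c,G)$ and the learner's coins.*

*Proof.* Condition on the learner's coins and on the lists $(W_{b'})_{b'\ne b}$. Keys on these lists are not in $G$. For the remaining keys, the pairs $(c(\theta),\mathbf 1\{\theta\in G\})$ are independent, and each key is in $G$ with probability

$$\frac{B/N}{B/N+(1-B/N)/B}\le\frac{B^2}{N}\le K^{-2}.$$

Simulate the run, revealing a key's pair only when that key is first tested. Reveal a touched key immediately after the last letter of its block, and reveal the finalists at the end of the episode.

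The simulation needs no other information about $(c,G)$. Labels, flags and tags are determined by $\omega$ and the actions. The room index and $Z_{L+1}$ depend on $(c,G)$ only through touched keys. The displayed set is $Z_{L+1}$ together with either a known list or the empty list. This set, the flags, the room action and $\omega$ determine the next $x$.

Consequently, each newly revealed key lies in $G$ with conditional probability at most $K^{-2}$. There are at most $20DK$ revelations. The probability of at least $m$ successes is at most $\binom{20DK}{m}K^{-2m}\le(20D/K)^m\le e^{-m}$. ∎

### C.5 Restoring the List

**Lemma C.4 (Group privacy).** *Fix a set $I$ with $|I|\le g$. Let $V,V'$ be user sequences that agree outside $I$, and let $E$ be an event determined by the actions outside $I$. Then*

$$\mathbb P_V(E)\le e^{\psi}\sqrt{\mathbb P_{V'}(E)}+\delta',$$

*where $(\psi,\delta')$ is $(g,0)$ under pure JDP, $(\rho g^2,0)$ under JzCDP, and $(g,\,ge^g\delta)$ under approximate JDP.*

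*Proof.* For each $j\in I$, the output $\mathcal M_{-I}$ is a function of $\mathcal M_{-j}$. So $\mathcal M_{-I}$ is private in the ordinary sense as a function of the users in $I$.

Under JDP, change these users one at a time. Since $\varepsilon\le1$, this gives $\mathbb P_V(E)\le e^g\,\mathbb P_{V'}(E)+ge^g\delta$, and a probability is at most its square root. Under JzCDP, group privacy gives $\mathrm D_2\le2\rho g^2$, and Cauchy–Schwarz gives $\mathbb P_V(E)^2\le e^{\mathrm D_2}\,\mathbb P_{V'}(E)$. ∎

**Lemma C.5 (Few candidates are tested).** *Uniformly over regular $\omega$, the run on $U$ tests at least $B/8$ distinct keys of $G$ with probability $o(1)$.*

*Proof.* Call this event $E^\ast$, and first fix $(c,G)$. Let $E_I$ be the event that the episodes outside $I$ test at least $\lceil B/16\rceil$ distinct keys of $G$. Since $\omega$ and $G$ are fixed, $E_I$ is determined by the actions outside $I$.

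Fix coins of the learner for which the run on $U$ lies in $E^\ast$. This run makes at most $2pKD$ room visits. Some room $b$ is therefore visited by a set $I$ of at most $g$ users. By (7), these users test at most $20Dg\le B/16$ keys, so $E_I$ occurs.

No user outside $I$ visits room $b$ in this run. By induction over the interaction, the run on $U^{b,I}$ with the same coins is identical, and so it also lies in $E_I$. A union bound over the *fixed* pairs $(b,I)$, followed by Lemma C.4, gives

$$\mathbb P_U(E^\ast)\le\sum_{b}\sum_{|I|\le g}\mathbb P_{U^{b,I}}(E_I)\le\sum_b\sum_{|I|\le g}\Big(e^\psi\sqrt{\mathbb P_{U^{b,\emptyset}}(E_I)}+\delta'\Big).$$

Now average over $(c,G)$. Jensen's inequality and Lemma C.3 yield

$$\mathbb P(E^\ast)\le B(K+1)^g\big(e^{\psi-B/32}+\delta'\big).$$

By (6) and (7), $\log B+g\log(K+1)+\psi=o(B)$, so the first term is $o(1)$.

The second term vanishes unless privacy is approximate and $g\ge1$. In that case (7) gives $\delta\le\exp(-gK^{2\gamma})$. The term is then at most

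$$\exp\big(g\,[\,3\log(K+1)+2-K^{2\gamma}\,]\big)=o(1).\qquad∎$$

### C.6 Completing the Proof

By Lemmas C.2 and C.5 and the concentration of $|G|$, the following statements hold together with probability $1-o(1)$:

- $\omega$ is regular;
- $B/2\le|G|\le2B$;
- the run on $U$ tests fewer than $B/8$ keys of $G$.

Given $\omega$, $c$, $G$ and the learner's coins, the key $\theta^\star$ is uniform on $G$. On the event above, it is therefore untested with probability at least $3/4$. When it is untested, Lemma C.1 and induction over episodes show that the run with true rewards coincides with the run on $U$ and earns nothing.

Return to the original tags, which costs $H/K$ in probability. With probability at least $3/4-o(1)\ge2/3$, the instance belongs to our family, at least $pK/2$ users enter, and the total reward is zero. By averaging, some fixed instance $(c,G,\theta^\star,\Phi)$ in the family has the last two properties with probability at least $2/3$. On this instance, let $n$ be the number of entering users. The total reward never exceeds $n$, and $\mathbb E\,n=pK=KJ(\pi^\star)$. Using (6) and $\gamma\le\eta/3$, we conclude that

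$$\mathbb E\,\mathsf{Reg}(K)=\mathbb E\big[n-\text{total reward}\big]\ \ge\ \frac23\cdot\frac{pK}{2}\ \ge\ \frac{\mathsf R}{12K^{2\gamma}}\ \ge\ K^{-\eta}\,\mathsf R .$$

This proves Theorems 5.1 and 6.1. ∎
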